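\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\FH}{\mathfrak{H}}
\newcommand{\FK}{\mathfrak{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\IM}{\operatorname{Im}}
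\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\begin{document}

\title[Two-sided Berry-Ess\'een bound]{Two-sided Berry-Ess\'een bound for complex Wiener-It\^o integral under Wasserstein distances of all finite orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60F05; 60G15; 60H05}
\keywords{Berry-Ess\'een bound, complex Wiener-It\^o integral, Fourth Moment Theorem, Wasserstein distance, cumulants}

\begin{abstract}
Let $F$ be a complex multiple Wiener-It\^o integral of total order $l\ge2$ and let $N$ be the centered Gaussian vector with the same covariance. For all $1\le r<\infty$, we bound the Wasserstein distance $W_r(F,N)$ from above and below in terms of third and fourth cumulants and partition norms of the kernel. The constants depend only on $l$, and the covariance matrix may be singular. The two bounds differ by a constant factor and by the constant in one exponent. The latter matters only for $r$ in at most two intervals, whose endpoints differ by a logarithmic factor. As an application, we obtain the rate $r/\sqrt T$, uniformly in $r$, for a statistic of the complex Ornstein-Uhlenbeck process. The bounds extend to vectors of integrals of a common total order, with constants that also depend on the dimension.
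\end{abstract}

\maketitle

\section{Introduction}

Complex multiple Wiener-It\^o integrals go back to It\^o \cite{ito}. Their Gaussian approximation is governed by a complex form of the Fourth Moment Theorem of Nualart and Peccati \cite{NuP}, see \cite{Camp,cl17}. It is used, for instance, in drift estimation for the complex Ornstein-Uhlenbeck process \cite{chw}. For $F=I_{p,q}(f)$ with $l=p+q\ge2$, put
\begin{equation}\label{defM}
\kappa(F)=\E|F|^4-2(\E|F|^2)^2-|\E F^2|^2,\qquad M(F)=\max\big\{|\E F^3|,\ |\E F^2\overline F|,\ \kappa(F)\big\}.
\end{equation}
Let $N$ be the centered Gaussian vector with the covariance matrix of $(\RE F,\IM F)$, and let $\lambda_1\ge\lambda_2$ be the eigenvalues of this matrix. Assuming $\lambda_2>0$, Chen, Chen and Liu \cite[Theorem 3.1]{CCL} proved that
\begin{equation}\label{source}
c_1M(F)\le W_1(F,N)\le c_2\frac{\sqrt{\lambda_1}}{\lambda_2}\sqrt{\kappa(F)},
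\end{equation}
where $c_2$ depends on $l$ and $c_1$ depends on the covariance.

The maximum of the third and fourth cumulants was known to be the optimal rate under smooth distances \cite{BBNP,c24} and, for a real integral, in total variation \cite{NPopt}. Recently, Chen, Chen and Liu \cite{CCLreal,CCLcomplex} showed that $W_1(F,N)$ has the order $M(F)$ along sequences with a non-degenerate Gaussian limit, with constants depending on the limiting covariance. They also treat total variation and Sobolev norms of densities, which are not considered here. For $W_r$ with $r>1$, upper bounds of the order of the square root of the fourth cumulant follow from the Stein kernel inequality of Ledoux, Nourdin and Peccati \cite{LNP}, see Chen and Li \cite{ChenLi}. For a real integral, Fang and Koike \cite{FK} controlled the growth in $r$ of such upper bounds by means of the partition norms of Lata\l a \cite{Lat}.

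In this paper, we estimate $W_r(F,N)$ from both sides, with constants that depend neither on $r$ nor on the covariance, see Theorem \ref{main}. No convergence to a Gaussian law is assumed. This goes beyond \eqref{source} and the Wasserstein estimate of \cite{CCLcomplex} in two respects.

Firstly, the non-degeneracy assumption is removed and the dependence on the covariance is identified. After a rotation, $F=\sqrt{\lambda_1}X_1+\mi\sqrt{\lambda_2}X_2$ with real orthonormal $X_1,X_2$. Corollary \ref{fixed r} states that
\[
W_r(F,N)\asymp\sqrt{\lambda_1}\,M(X_1)+\sqrt{\lambda_2}\,M(X_1+\mi X_2),
\]
with constants depending only on $l$ and $r$. Even for $r=1$, this can be much larger than $M(F)$ when $\lambda_2$ is small.

Secondly, the dependence on $r$ is identified. Suppose for simplicity that $\E F^2=0$ and $\E|F|^2=1$. There is a number $R\ge2$, defined by the partition norms of the kernel, such that
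\[
W_r(F,N)\asymp\begin{cases}r\big(|\E F^3|+|\E F^2\overline F|\big)+r^{3/2}\kappa(F),&1\le r\le cR/\log R,\\ \norm{F}_r,&r\ge R,\end{cases}
\]
with constants depending only on $l$. In between, a term $\sqrt R\,e^{-tR/r}$ has to be added to the first expression, and our upper and lower bounds use different constants $t$. The third and fourth cumulants do not determine the order of $R$, see Remark \ref{sharp}.

The key estimate is Proposition \ref{cumulant}. It bounds every cumulant of order $4\le m\le R$ by $C^mm!R^{-(m-4)/2}$ times the fourth cumulant. Earlier cumulant estimates on Wiener chaos can be found in \cite{BBNP,ST}. Our proof combines the forest formula of Brydges-Kennedy and Abdesselam-Rivasseau \cite{BK,AR} with an estimate for diagrams in which one vertex is adjacent to all others. We pass from cumulants to the density by the classical saddle point method with a truncated cumulant series (see \cite{SS}), and use the superconvergence theorem of Herry, Malicet and Poly \cite{HMP} at very high frequencies. The upper bound then comes from a coupling of Knothe-Rosenblatt type \cite{Kn,Ro} along the principal axes.

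Section \ref{sec2} fixes the notation and lists the quoted results. The main theorem is stated and proved in Section \ref{sec3}. Section \ref{sec4} treats the Ornstein-Uhlenbeck statistic, and Section \ref{sec5} treats vectors of integrals of a common total order.

\section{Preliminaries}\label{sec2}

We identify $\C^d$ with $\R^{2d}$. We write $|\cdot|$ for the Euclidean norm and $\norm{Y}_r=(\E|Y|^r)^{1/r}$. For $1\le r<\infty$, the distance $W_r(Y,Y')$ is the infimum of $\norm{Y-Y'}_r$ over all couplings. Thus $W_1$ is the distance $d_W$ of \cite{CCL}. The $m$-th cumulant is denoted by $\kappa_m$, and $Z$ is a real variable with the standard normal law $\cN$.

Let $I_{p,q}(f)$, $f\in\FH^{\odot p}\otimes\FH^{\odot q}$, be the complex Wiener-It\^o integral over a complex separable Hilbert space $\FH$, normalized as in \cite{CCL}. Throughout, $l=p+q\ge2$. By \cite[Theorem 3.3]{cl17}, the real and imaginary parts of $I_{p,q}(f)$ are real Wiener-It\^o integrals $\mathcal I_l(g)$, $g\in\FK^{\odot l}$, with respect to one isonormal process over a real Hilbert space $\FK$. Recall that $\E\,\mathcal I_l(g)^2=l!\norm g^2$, where $\norm g$ is the Hilbert-Schmidt norm. For a partition $\cP$ of $\{1,\dots,l\}$ into $|\cP|$ blocks, the \emph{partition norm} of $g$ is
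\[
\norm g_{\cP}=\sup\Big\{\Big\langle g,\bigotimes_{B\in\cP}h_B\Big\rangle:\ h_B\in\FK^{\otimes B},\ \norm{h_B}\le1\Big\}.
\]
It does not decrease when blocks are merged. For the partition into singletons we write $\norm g_{\inj}$.

We call $X=(X_1,\dots,X_k)$ \emph{standardized} if $X_j=\mathcal I_l(g_j)$ and $\E X_iX_j=\one_{\{i=j\}}$. For $u\in\R^k$, let $g_u=\sum_ju_jg_j$. Define
\begin{gather*}
\alpha(X)=\max_{|u|=1}|\kappa_3(u\cdot X)|,\qquad \beta(X)=\max_{|u|=1}\kappa_4(u\cdot X),\\
R(X)=\min_{|u|=1}\ \min_{|\cP|\ge2}\ \norm{g_u}_{\cP}^{-2/(|\cP|-1)},\qquad \mu_r(X)=\max_{|u|=1}\ \max_{\cP}\ r^{|\cP|/2}\norm{g_u}_{\cP}.
\end{gather*}
We omit $X$ when it is clear from the context. For unit $u$ we have $\norm{g_u}^2=1/l!\le2^{1-l}$. Hence $2\le R<\infty$ and
\begin{equation}\label{partition}
\norm{g_u}_{\cP}\le R^{-(|\cP|-1)/2}\quad\text{for all }\cP\text{ and all }|u|=1.
\end{equation}

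Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $l$ and $k$ and may change at each occurrence. The same holds for the constants implied by $\asymp$ and $O(\cdot)$. We use the following known results.

\smallskip
\noindent\emph{Moments.} By Lata\l a's theorem \cite{Lat}, in the form of \cite[Theorem 1.3]{AW}, we have $\norm{\mathcal I_l(g)}_s\asymp\max_{\cP}s^{|\cP|/2}\norm g_{\cP}$ for all $s\ge2$. Consequently, for $s\ge2$,
\begin{equation}\label{latala}
\norm X_s\asymp\max_{|u|=1}\norm{u\cdot X}_s\asymp\mu_s,\qquad \norm{u\cdot X}_{2s}\le C\norm{u\cdot X}_s.
\end{equation}
The definition of $R$ gives
\begin{equation}\label{mu}
\mu_s\le\sqrt s\quad(s\le R),\qquad \sqrt s\,(s/R)^{1/2}\le\mu_s\le\sqrt s\,(s/R)^{(l-1)/2}\quad(s\ge R).
\end{equation}
In particular, $\norm X_s\le C\sqrt s$ for $1\le s\le3R$.

\smallskip
\noindent\emph{Third and fourth cumulants.} By \cite[Lemma 5.2.4]{NP}, $\kappa_4(\mathcal I_l(g))\asymp\max_{0<s<l}\norm{g\otimes_sg}^2$. By the product formula, $\kappa_3(\mathcal I_l(g))$ vanishes for odd $l$ and is a multiple of $\langle g\otimes_{l/2}g,g\rangle$ for even $l$. If $\cP$ has two blocks, of sizes $s$ and $l-s$, then viewing $g$ as a matrix shows that $\norm g_\cP^2\le\norm{g\otimes_sg}\le\norm g_\cP\norm g$. Therefore
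\begin{equation}\label{abR}
\alpha\le C\sqrt\beta,\qquad cR^{-2(l-1)}\le\beta\le CR^{-1}.
\end{equation}

\smallskip
\noindent\emph{Superconvergence.} For every integer $j\ge1$ there are $\varepsilon_j,C_j>0$, depending only on $j$ and $l$, such that every $G=\mathcal I_l(g)$ with $\E G^2=1$ and $\kappa_4(G)\le\varepsilon_j$ satisfies
\begin{equation}\label{hmp}
|\E e^{\mi tG}|\le C_j|t|^{-j},\qquad |t|\ge1.
\end{equation}
This is \cite[Theorem 8 and (6)]{HMP} combined with the Fourth Moment Theorem.

\smallskip
\noindent\emph{Poincar\'e inequality.} For a polynomial $Y$ in a standard Gaussian vector, the Maurey-Pisier inequality \cite{Pi} states that, with a universal constant,
\begin{equation}\label{poincare}
\norm{Y-\E Y}_s\le C\sqrt s\,\norm{\nabla Y}_s,\qquad s\ge1.
\end{equation}

\smallskip
\noindent\emph{Forest formula} \cite{BK,AR}. Let $\mathcal F$ be a forest on $\{1,\dots,m\}$ with edge weights $w\in[0,1]^{\mathcal F}$. For $i\ne j$, let $c^{\mathcal F}_{ij}(w)$ be the least weight on the path from $i$ to $j$, or $0$ if there is no such path, and let $c^{\mathcal F}_{ii}(w)=1$. This matrix is non-negative definite, and every smooth function $\phi$ of $(c_{ij})_{i<j}$ satisfies
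\begin{equation}\label{forest}
\phi(1,\dots,1)=\sum_{\mathcal F}\int_{[0,1]^{\mathcal F}}\Big(\prod_{ij\in\mathcal F}\frac{\partial}{\partial c_{ij}}\,\phi\Big)\big(c^{\mathcal F}(w)\big)\dd w.
\end{equation}

\section{Two-sided Berry-Ess\'een bound for complex Wiener-It\^o integral}\label{sec3}

\subsection{Main results}

For a standardized vector $X$, $r\ge1$ and $t>0$, set
\begin{equation}\label{Phi}
\Phi_r(X,t)=\begin{cases}r\,\alpha(X)+r^{3/2}\beta(X)+\sqrt{R(X)}\;e^{-tR(X)/r},&r\le R(X),\\[2pt] \mu_r(X),&r>R(X).\end{cases}
\end{equation}
Let $F=I_{p,q}(f)\ne0$. Write $\sigma^2=\E|F|^2$ and $\E F^2=|\E F^2|e^{2\mi\vartheta}$. The covariance matrix of $F$ has the eigenvalues $\lambda_1=\frac12(\sigma^2+|\E F^2|)$ and $\lambda_2=\frac12(\sigma^2-|\E F^2|)$, and
\[
e^{-\mi\vartheta}F=\sqrt{\lambda_1}\,X_1+\mi\sqrt{\lambda_2}\,X_2,
\]
where $X^{(1)}=X_1$ and $X^{(2)}=(X_1,X_2)$ are standardized. If $\lambda_2=0$, all terms containing $X_2$ are omitted.

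\begin{theorem}\label{main}
Let $l=p+q\ge2$. There are constants $c,C>0$, depending only on $l$, with the following property. Let $F=I_{p,q}(f)\neq0$ and let $N$ be the centered Gaussian vector with the same covariance matrix as $F$. Then for all $1\le r<\infty$,
\begin{equation}\label{main bound}
c\sum_{k=1}^2\sqrt{\lambda_k}\;\Phi_r(X^{(k)},C)\ \le\ W_r(F,N)\ \le\ C\sum_{k=1}^2\sqrt{\lambda_k}\;\Phi_r(X^{(k)},c).
\end{equation}
\end{theorem}

\begin{remark}\label{window}
By \eqref{abR}, $\sqrt R\,e^{-cR/r}\le C\beta$ whenever $r\le c'R/\log R$, for a small $c'=c'(l)$. Hence the two sides of \eqref{main bound} agree up to a factor depending only on $l$, unless $c'R/\log R<r\le R$ for $R=R(X^{(1)})$ or $R=R(X^{(2)})$. In these intervals the theorem does not determine the constant in the exponent.
\end{remark}

The theorem is proved in Section \ref{sec proof}. We first express it through the moments \eqref{defM}. Expanding in joint cumulants shows that, for any complex $F$ with real and imaginary parts in the $l$-th chaos, $\kappa(F)$ is $8/3$ times the mean of $\kappa_4(\RE(e^{-\mi\phi}F))$ over $\phi\in[0,2\pi]$. This function of $\phi$ is a non-negative trigonometric polynomial of degree at most four, so its mean is comparable to its maximum. Moreover, $(\E F^3,\E F^2\overline F)$ is an invertible linear function of the four real third moments. Thus
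\begin{equation}\label{complex moments}
\alpha(X^{(2)})\asymp|\E F_\circ^3|+|\E F_\circ^2\overline{F_\circ}|,\qquad\beta(X^{(2)})\asymp\kappa(F_\circ),\qquad\text{where }F_\circ=X_1+\mi X_2.
\end{equation}

\begin{corollary}\label{fixed r}
In the setting of Theorem \ref{main}, write $\alpha_k=\alpha(X^{(k)})$ and $\beta_k=\beta(X^{(k)})$. For all $r\ge1$,
\begin{equation}\label{poly}
c\sum_{k}\sqrt{\lambda_k}\,(\alpha_k+\beta_k)\le W_r(F,N)\le C\sum_{k}\sqrt{\lambda_k}\,\big(r\alpha_k+r^{2l-3/2}\beta_k\big).
\end{equation}
In particular, $W_r(F,N)\asymp\sqrt{\lambda_1}\,M(X_1)+\sqrt{\lambda_2}\,M(X_1+\mi X_2)$ with constants depending only on $l$ and $r$.
\end{corollary}

\begin{proof}
The lower bound follows from $W_r\ge W_1$ and $\Phi_1\ge\alpha+\beta$. For $r\le R$ we have $\sqrt R\,e^{-cR/r}\le C\sqrt r\,(r/R)^{2(l-1)}$. For $r>R$ the same bound holds for $\mu_r$, by \eqref{mu}. Finally $R^{-2(l-1)}\le C\beta$ by \eqref{abR}.
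\end{proof}

\begin{remark}
If $\lambda_1$ and $\lambda_2$ stay in a compact subset of $(0,\infty)$, the corollary gives $W_r(F,N)\asymp M(F)$ for each fixed $r$. For $r=1$ this is the estimate of \cite{CCLcomplex} for the Gaussian target with the same covariance, and it contains the lower bound in \eqref{source}. In general, $\alpha_k+\beta_k\le C\sqrt{\beta_k}$ and $\lambda_k^2\beta_k\le C\kappa(F)$. So \eqref{poly} gives $W_1(F,N)\le C\sqrt{\kappa(F)/\lambda_2}$, which implies the upper bound in \eqref{source} up to the value of $c_2$.

Without control of $\lambda_2$, the rate is not $M(F)$. Take $p=q$ and $F=X_1+\mi\varepsilon X_2$, where $X_1,X_2$ are independent real integrals of bidegree $(p,p)$ with unit variance, $X_2$ is fixed and $M(X_1)\le\varepsilon^3$. As $\varepsilon\to0$, we have $M(F)=O(\varepsilon^3)$, whereas $W_1(F,N)$ has the order $\varepsilon$.
\end{remark}

\begin{corollary}\label{circular}
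In the setting of Theorem \ref{main}, suppose that $\E F^2=0$ and put $X=\sqrt2\,\sigma^{-1}(\RE F,\IM F)$. Then
\[
c\,\sigma\,\Phi_r(X,C)\le W_r(F,N)\le C\sigma\,\Phi_r(X,c),\qquad r\ge1.
\]
If $p\ne q$, then $W_r(F,N)\asymp r^{3/2}\kappa(F)/\sigma^3$ for $1\le r\le cR(X)/\log R(X)$.
\end{corollary}

\begin{proof}
It suffices to show that $\Phi_r(X_1,c)\le C\Phi_r(X,c/2)$. The quantities $\alpha,\beta,\mu_r$ and $1/R$ do not decrease from $X_1$ to $X$, and $\sqrt R\,e^{-cR/r}\le C\sqrt r\,e^{-cR/(2r)}$. This settles the cases $r\le R(X)$ and $r>R(X_1)$. In the remaining case, $\Phi_r(X_1,c)\le C\sqrt r\le C\mu_r(X)$ by \eqref{abR} and \eqref{mu}. If $p\ne q$, the law of $F$ is rotation invariant, so $\alpha(X)=0$. Now use Remark \ref{window} and \eqref{complex moments}.
\end{proof}

\begin{remark}\label{sharp}
The parameter $R$ cannot be eliminated from Theorem \ref{main}, and the exponent $2l-3/2$ in \eqref{poly} cannot be lowered. To see this, fix an integral $\xi$ of bidegree $(p,q)$ with a symmetric law, $\E\xi^2=0$ and $\E|\xi|^2=2$. Let $\xi_0,\xi_1,\dots$ be copies of $\xi$ built on orthogonal subspaces, and put
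\[
F_{n,t}=t\xi_0+\sqrt{(1-t^2)/n}\,\sum_{j=1}^n\xi_j,\qquad0\le t\le1/2.
\]
With constants depending on $\xi$, we have $\alpha=0$ and $\beta\asymp t^4+1/n$. For $|\cP|\ge2$, the partition norm of an orthogonal direct sum is the largest partition norm of a summand, by the Cauchy-Schwarz inequality. Hence $R\asymp\max\{t,n^{-1/2}\}^{-2/(l-1)}$. Both $t=0$ and $t=n^{-1/4}$ give $\beta\asymp1/n$. However, for $r=n^{1/(2l-2)}$ and $n\to\infty$, Corollary \ref{circular} yields
\[
W_r(F_{n,0},N)\asymp r^{3/2}/n\to0,\qquad W_r(F_{n,n^{-1/4}},N)\asymp\sqrt r=r^{2l-3/2}/n\to\infty.
\]
\end{remark}

\subsection{Technical estimates and proof of Theorem \ref{main}}\label{sec proof}

Until the proof of Theorem \ref{main}, we assume that $\FK=\R^n$. Multiple integrals are then polynomials in a standard Gaussian vector $x\in\R^n$. No constant depends on $n$. We fix a standardized vector $X$ in $\R^k$, with parameters $\alpha,\beta,R$.

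The first lemma is a Gaussian Bernstein-Markov inequality. The rotation argument is known, see \cite{EI,Pi}.

\begin{lemma}\label{bernstein}
If $Y$ is a polynomial of degree at most $2l$, $1\le j\le2l$ and $s\ge1$, then
\[
\big\Vert\,\Vert\nabla^jY\Vert_{\inj}\big\Vert_s\le Cs^{-j/2}\norm Y_s.
\]
\end{lemma}

\begin{proof}
Let $y,y_1,y_2,\dots$ be independent copies of $x$. The map $t\mapsto Y(x\cos t+y\sin t)$ is an $L^s$-valued trigonometric polynomial of degree at most $2l$, with constant norm. Bernstein's inequality, applied after composing with a norming functional, gives $\norm{\nabla Y(x)\cdot y}_s\le2l\norm Y_s$. Iterating conditionally on the earlier directions, we get $\norm{\nabla^jY(x)[y_1,\dots,y_j]}_s\le(2l)^j\norm Y_s$.

For a fixed tensor $A$ and unit vectors $u_i$, conditioning on the variables $u_i\cdot y_i$ gives $\norm{A[y_1,\dots,y_j]}_s\ge|A[u_1,\dots,u_j]|\norm Z_s^j$. Apply this conditionally on $x$, and use $\norm Z_s\ge c\sqrt s$.
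\end{proof}

Let $Y$ be a polynomial and let $T$ be a tree on $\{1,\dots,m\}$ with degrees $d_1,\dots,d_m$. Put
\[
Y_T=\Big(\prod_{ij\in T}\nabla_{x_i}\cdot\nabla_{x_j}\Big)\prod_{i=1}^mY(x_i).
\]
This is the contraction of the tensors $\nabla^{d_i}Y(x_i)$ along the edges of $T$. Under $\E_{T,w}$, let $x_1,\dots,x_m$ be jointly Gaussian and centered, with $\E\,x_ix_j^{\top}=c^T_{ij}(w)\,\mathrm{Id}$. Then
\begin{equation}\label{tree}
\kappa_m(Y)=\sum_T\int_{[0,1]^T}\E_{T,w}[Y_T]\dd w.
\end{equation}
Indeed, $\E\prod_iY(x_i)$ is a polynomial in the correlations $c_{ij}$, and $\partial/\partial c_{ij}$ acts as $\nabla_{x_i}\cdot\nabla_{x_j}$ under the expectation. Formula \eqref{forest} therefore writes $\E Y^m$ as a sum over forests. Each term factorizes over the trees of the forest, so the right-hand side of \eqref{tree} satisfies the moment-cumulant relations.

\begin{lemma}\label{laplace}
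Let $A\ge1$. There are $b_0,C>0$, depending only on $l$ and $A$, with the following property. Let $R\ge2$, and let $Y$ be a centered real polynomial of degree at most $l$ with $\norm Y_R\le A\sqrt R$. Put
\[
K_Y(z)=\sum_{2\le m\le R}\kappa_m(Y)\frac{z^m}{m!},\qquad \widehat Y=\max\{-L,\min\{Y,L\}\},\quad L=eA\sqrt R.
\]
Then for $z\in\C$ and $t\in\R$ of modulus at most $b_0\sqrt R$,
\begin{gather*}
|K_Y(z)-\kappa_2(Y)z^2/2|\le C|z|^3/\sqrt R,\\
|\E e^{z\widehat Y}-e^{K_Y(z)}|\le3e^{-R/2},\qquad|\E e^{\mi tY}-e^{K_Y(\mi t)}|\le5e^{-R/2}.
\end{gather*}
\end{lemma}

\begin{proof}
Removing leaves one at a time shows that $|Y_T|\le\prod_i\Vert\nabla^{d_i}Y(x_i)\Vert_{\inj}$. By Lemma \ref{bernstein}, the $i$-th factor has $L^R$ norm at most $CR^{-(d_i-1)/2}$. We have $\sum_i(d_i-1)=m-2$, and there are $m^{m-2}\le e^mm!$ trees. H\"older's inequality and \eqref{tree} give
\[
|\kappa_m(Y)|\le C_1^m\,m!\,R^{1-m/2},\qquad2\le m\le R.
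\]
This proves the first claim. It also shows that $|K_Y|\le R/2$ on the circle of radius $\sqrt R/(2C_1)$.

The Taylor polynomial of $e^{K_Y}$ of degree $\lfloor R\rfloor$ is $P(z)=\sum_{m\le R}\E[Y^m]z^m/m!$. By Cauchy's estimates, for small $b_0$,
\[
|e^{K_Y(z)}-P(z)|\le e^{R/2}\sum_{m>R}(2C_1b_0)^m\le e^{-R/2}.
\]
For $m\le R$ we have $|\E Y^m-\E\widehat Y^m|\le\E[|Y|^m\one_{\{|Y|>L\}}]\le L^me^{-R}$. Hence, for small $b_0$,
\[
|\E e^{z\widehat Y}-P(z)|\le e^{-R+|z|L}+\sum_{m>R}\frac{(|z|L)^m}{m!}\le e^{-R+eAb_0R}+\sum_{m>R}(e^2Ab_0)^m\le2e^{-R/2}.
\]
This gives the second claim. The third follows from it and from $\PP(\widehat Y\ne Y)\le e^{-R}$.
\end{proof}

The cumulant bound in this proof is not enough for Theorem \ref{main}, because $\beta$ may be much smaller than $1/R$. We now extract the factor $\beta$.

A \emph{diagram} $\cG$ is a finite multigraph without loops whose degrees are at most $l$. Given $g\in\FK^{\odot l}$, place a copy of $g$ at each vertex and contract one pair of indices along each edge. The remaining indices are called \emph{free}, and the resulting tensor is denoted by $[\cG]$. For a set $S$ of vertices, $[S]$ is the tensor of the diagram induced on $S$.

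\begin{lemma}\label{diagram}
Suppose that $\norm g_\cP\le\eta^{|\cP|-1}$ for all $\cP$, and put $\delta=\max_{0<s<l}\norm{g\otimes_sg}$. Let $\cG$ be a diagram on $\{0,1,\dots,j\}$ in which $0$ is adjacent to every other vertex.
\begin{itemize}
\item[(i)] If $j\ge1$ and the vertex $0$ has a free index, then $\norm{[\cG]}\le\delta\eta^{j-1}$.
\item[(ii)] If $j\ge3$ and $\cG$ has no free index, then $|[\cG]|\le\delta^2\eta^{j-3}$.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $\delta\le\eta$. Suppose that a vertex $v\notin S$ is joined to $S$ by at least one and at most $l-1$ edges. The copy of $g$ at $v$ then acts on $[S]$ as an operator of norm at most $\eta$. Thus
\begin{equation}\label{add}
\norm{[S\cup\{v\}]}\le\eta\norm{[S]},\qquad\text{and}\qquad\norm{[S\cup\{v\}]}\le\delta\ \text{ if }|S|=1.
\end{equation}
Let $S\subset\{1,\dots,j\}$ be connected, with $|S|\ge2$. Build $S$ by adding one adjacent vertex at a time. Every vertex keeps an index for its edge to $0$, so \eqref{add} applies at each step and gives
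\begin{equation}\label{connected}
\norm{[S]}\le\delta\eta^{|S|-2}\le\eta^{|S|-1}.
\end{equation}
Call a connected component of $\cG\setminus\{0\}$ \emph{closed} if none of its vertices has a free index in $\cG$. Let $S_1,\dots,S_t$ be the closed components. Each has at least two vertices. Otherwise its only vertex would use all $l$ indices of the vertex $0$, which is excluded in both (i) and (ii).

(i) Put $S=\{0\}\cup S_1\cup\dots\cup S_t$. If $t\ge1$, split the indices of $0$ into those joined to $S_1,\dots,S_t$, respectively, and the remaining ones. These are $t+1$ non-empty blocks, so by \eqref{connected}
\[
\norm{[S]}\le\eta^t\prod_{i=1}^t\norm{[S_i]}\le\delta\eta^{|S|-2}.
\]
Now add the other components to $S$, one after another. In each of them, fix a vertex with a free index, and add the vertices in order of non-increasing distance from it, measured within the component. Every added vertex is joined to $0$. It also has either a free index or an edge to a vertex that is added later. So \eqref{add} applies at each step. If $t=0$, the first step supplies the factor $\delta$. In both cases we obtain $\delta\eta^{j-1}$.

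(ii) Here all components are closed. If $t\ge2$, the indices of $0$ split into $t$ blocks, and
\[
|[\cG]|\le\eta^{t-1}\prod_{i=1}^t\norm{[S_i]}\le\eta^{t-1}\delta^2\eta^{j-t-2}=\delta^2\eta^{j-3}.
\]
If $t=1$, choose $v$ such that $S=\{1,\dots,j\}\setminus\{v\}$ is connected. Then \eqref{add} and \eqref{connected} give $|[\cG]|\le\norm{[S]}\norm{[\{0,v\}]}\le\delta\eta^{j-3}\cdot\delta$.
\end{proof}

\begin{proposition}\label{cumulant}
For every unit vector $u$ and every integer $4\le m\le R$,
\[
|\kappa_m(u\cdot X)|\le C^m\,m!\;\kappa_4(u\cdot X)\,R^{-(m-4)/2}.
\]
\end{proposition}

\begin{proof}
Put $G=u\cdot X=\mathcal I_l(g)$ and $\eta=R^{-1/2}$. By \eqref{partition}, Lemma \ref{diagram} applies to $g$, and $\delta^2\le C\kappa_4(G)$. In view of \eqref{tree}, it suffices to prove that
\begin{equation}\label{one tree}
|\E_{T,w}G_T|\le C^m\delta^2\eta^{m-4}
\end{equation}
for all $T$ and $w$. We may assume that all degrees are at most $l$, since otherwise $G_T=0$.

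Choose unit vectors $a_i\in\R^m$ with $a_i\cdot a_{i'}=c^T_{ii'}(w)$. Realize $x_i\cdot h$ as the value at $h\otimes a_i$ of an isonormal process over $\R^n\otimes\R^m$. Then $\nabla^dG(x_i)$ is a tensor-valued multiple integral of order $l-d$, with kernel $\frac{l!}{(l-d)!}\,g\otimes a_i^{\otimes(l-d)}$. By the product formula, a contraction of at most $l+1$ such tensors along the edges of a star is a sum of at most $C$ multiple integrals. Before symmetrization, each kernel is a bounded multiple of a tensor $[\cG]$, tensored with some of the unit vectors $a_i$. Here $\cG$ is a diagram obtained by adding edges to the star. It has no loops, because the product formula never contracts a kernel with itself.

If $T$ is a star, only diagrams without free indices contribute to the expectation. Then \eqref{one tree} follows from Lemma \ref{diagram} (ii) with $j=m-1$.

If $T$ is not a star, a longest path in $T$ has at least three edges. Let $v$ and $v'$ be its second and its second-to-last vertex. They are distinct, and all but one of the neighbours of each are leaves. Let $i_1,\dots,i_{d_v-1}$ be the leaves adjacent to $v$, and consider the random vector
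\[
V=\nabla^{d_v}G(x_v)\big[\nabla G(x_{i_1}),\dots,\nabla G(x_{i_{d_v-1}}),\,\cdot\,\big].
\]
In every diagram of its expansion, the centre has a free index. Lemma \ref{diagram} (i), the isometry property and hypercontractivity yield $\norm V_4\le C\norm V_2\le C\delta\eta^{d_v-2}$. Define $V'$ in the same way from $v'$. Let $J$ be the set of vertices used in neither $V$ nor $V'$. Then
\[
|G_T|\le|V|\,|V'|\prod_{i\in J}\Vert\nabla^{d_i}G(x_i)\Vert_{\inj}.
\]
Since $\norm G_{2R}\le C\sqrt R$, Lemma \ref{bernstein} bounds the $L^{2R}$ norm of the $i$-th factor by $C\eta^{d_i-1}$. As $|J|\le R$, H\"older's inequality applies with the exponents $4,4,2R,\dots,2R$. The resulting power of $\eta$ is $\sum_{i=1}^m(d_i-1)-2=m-4$, which proves \eqref{one tree}.
\end{proof}

We next estimate the density of $X$, starting with the high frequencies.

\begin{lemma}\label{high}
For every $b>0$ there are $R_0,c,C>0$, depending only on $l,k,b$, such that for $R\ge R_0$,
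\[
\int_{|\xi|\ge b\sqrt R}(1+|\xi|)\,|\E e^{\mi\xi\cdot X}|\dd\xi\le Ce^{-cR}.
\]
\end{lemma}

\begin{proof}
We may assume that $b$ is small. Let $|\xi|\ge b\sqrt R$, $G=\xi\cdot X/|\xi|$ and $\varepsilon=b\sqrt R/|\xi|\in(0,1]$. With an independent copy $y$ of $x$, put
\[
x_\varepsilon=\sqrt{1-\varepsilon^2}\,x+\varepsilon y,\qquad Y=\frac{G(x_\varepsilon)-\E_yG(x_\varepsilon)}{\varepsilon},\qquad v(x)=\E_yY^2.
\]
We have $\nabla_yY=\nabla G(x_\varepsilon)$, and $\norm{\nabla G}_R\le C$ by Lemma \ref{bernstein}. Applying \eqref{poincare} conditionally on $x$, with $s=R$ and with $s=2$, we get $\norm Y_R\le C\sqrt R$ and $\norm v_{R/2}\le C$. Since $\E_yG(x_\varepsilon)=(1-\varepsilon^2)^{l/2}G(x)$,
\[
\E v=\varepsilon^{-2}\big(1-(1-\varepsilon^2)^l\big)\ge1.
\]
The function $v$ is a polynomial of degree at most $2l$. By \eqref{poincare} and Lemma \ref{bernstein},
\[
\norm{v-\E v}_s\le C\sqrt s\,\norm{\nabla v}_{R/2}\le C\sqrt{s/R},\qquad1\le s\le R/2.
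\]
Take for $s$ a small multiple of $R$ and use Markov's inequality. Outside a set of $x$ of probability at most $2e^{-cR}$, we have both $v(x)\ge1/2$ and $(\E_y|Y|^R)^{1/R}\le A\sqrt R$, for a constant $A$ that does not depend on $b$. For such $x$, Lemma \ref{laplace} applied in the variable $y$ gives
\[
|\E_ye^{\mi|\xi|G(x_\varepsilon)}|=|\E_ye^{\mi b\sqrt R\,Y}|\le e^{-b^2R/4+Cb^3R}+5e^{-R/2}.
\]
Hence $|\E e^{\mi\xi\cdot X}|\le Ce^{-cR}$ if $b$ is small.

For large $R_0$, \eqref{abR} and \eqref{hmp} also give $|\E e^{\mi\xi\cdot X}|\le C|\xi|^{-2k-4}$. The geometric mean of the two bounds yields the claim.
\end{proof}

\begin{proposition}\label{score}
There are $a,R_0,C>0$, depending only on $l$ and $k$, with the following property. If $R\ge R_0$, then $X$ has a $C^1$ density $\rho$, which is positive on $\{y\in\R^k:|y|\le a\sqrt R\}$ and satisfies there
\[
|\nabla\log\rho(y)+y|\le C\big(\alpha(1+|y|)^2+\beta(1+|y|)^3\big).
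\]
\end{proposition}

\begin{proof}
Extend the polynomial $K(z)=\sum_{2\le m\le R}\kappa_m(z\cdot X)/m!$ from $\R^k$ to $\C^k$, and write $K(z)=\frac12\sum_jz_j^2+H(z)$. By polarization, a homogeneous polynomial of degree $m$ that is bounded by $1$ on the real unit sphere has its derivatives of order $j\le3$ bounded by $C^m|z|^{m-j}$ on $\C^k$. Proposition \ref{cumulant} therefore gives
\begin{equation}\label{H}
\Vert\nabla^jH(z)\Vert\le C\big(\alpha|z|^{3-j}+\beta|z|^{4-j}\big),\qquad0\le j\le3,\quad|z|\le c\sqrt R.
\end{equation}
By \eqref{abR}, we can fix $b>0$ such that \eqref{H} and $\Vert\nabla^2H(z)\Vert\le1/4$ hold for $|z|\le2b\sqrt R$. We also take $b$ so small that Lemma \ref{laplace} applies to all $u\cdot X$, $|u|=1$, on $|t|\le b\sqrt R$. Let $Q=\{\xi\in\R^k:|\xi|\le b\sqrt R\}$.

By Lemma \ref{high}, $X$ has a $C^1$ density $\rho$. Write $\rho_h=\rho$ for $h(z)=1$, and $\rho_h=-\partial_j\rho$ for $h(z)=z_j$. Fourier inversion and Lemmas \ref{laplace} and \ref{high} give a constant $c_1>0$ such that, uniformly in $y$,
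\begin{equation}\label{inversion}
(2\pi)^k\rho_h(y)=\int_Qh(\mi\xi)\,e^{K(\mi\xi)-\mi\xi\cdot y}\dd\xi+O(e^{-c_1R}).
\end{equation}

Choose $a>0$ with $10a^2\le\min\{c_1,b^2/8\}$, and let $|y|\le a\sqrt R$. The map $\theta\mapsto y-\nabla H(\theta)$ is a contraction of the real ball $\{|\theta|\le2|y|\}$. Its fixed point $\theta$ satisfies
\begin{equation}\label{saddle}
\nabla K(\theta)=y,\qquad|\theta-y|\le C(\alpha|y|^2+\beta|y|^3).
\end{equation}
For $0\le s\le1$ and $\xi\in Q$, Taylor's formula yields
\begin{equation}\label{real part}
\RE K(s\theta+\mi\xi)\le K(s\theta)-\tfrac38|\xi|^2,\qquad|K(s\theta)-s\theta\cdot y|\le5a^2R.
\end{equation}
Put $\phi(z)=h(z)e^{K(z)-z\cdot y}$, and let $\mathbf n$ be the outer normal of $Q$. Since $\phi$ is entire, the divergence theorem and \eqref{real part} give
\[
\frac{\mathrm d}{\mathrm ds}\int_Q\phi(s\theta+\mi\xi)\dd\xi=-\mi\int_{\partial Q}(\theta\cdot\mathbf n)\,\phi(s\theta+\mi\xi)\dd S(\xi)=O\big(R^Ce^{5a^2R-3b^2R/8}\big).
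\]
Integrate over $s\in[0,1]$, insert the result in \eqref{inversion}, and multiply by $e^{\theta\cdot y-K(\theta)}\le e^{5a^2R}$. With $B=(2\pi)^ke^{\theta\cdot y-K(\theta)}$, the choice of $a$ gives
\begin{equation}\label{shifted}
B\rho_h(y)=\int_Qh(\theta+\mi\xi)\,e^{\Psi(\xi)}\dd\xi+O(e^{-cR}),\qquad\Psi(\xi)=K(\theta+\mi\xi)-K(\theta)-\mi\xi\cdot y.
\end{equation}

Let $\Psi_0(\xi)=-\frac12\nabla^2K(\theta)[\xi,\xi]$ and $\tau=\alpha+\beta(1+|y|)$. The function $\Psi_0$ is real and even, and lies between $-\frac58|\xi|^2$ and $-\frac38|\xi|^2$. By \eqref{H} with $j=3$, \eqref{saddle} and \eqref{real part},
\[
|e^{\Psi(\xi)}-e^{\Psi_0(\xi)}|\le C\tau(1+|\xi|)^4e^{-3|\xi|^2/8},\qquad\xi\in Q.
\]
By \eqref{abR}, $(1+|\theta|)e^{-cR}\le C\tau$ and $\tau\le CR^{-1/2}$. Since $\int_Q\xi\,e^{\Psi_0}\dd\xi=0$, we deduce from \eqref{shifted} that
\[
B\rho(y)=\int_Qe^{\Psi_0}\dd\xi+O(\tau),\qquad B\big(\nabla\rho(y)+\theta\rho(y)\big)=O(\tau).
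\]
For large $R_0$, the first quantity is at least $c$. So $\rho(y)>0$ and $|\nabla\log\rho(y)+\theta|\le C\tau$. Together with \eqref{saddle}, this proves the claim.
\end{proof}

The next lemma is a one-dimensional $L^r$ version of the familiar bound of the transport cost by the Fisher information (cf.\ \cite{OV}).

\begin{lemma}\label{transport}
Let $\cN_I$ be the law $\cN$ conditioned on a compact interval $I$. Let $\nu=e^U\cN_I$ be a probability measure, with $U\in C^1(I)$. Then $W_r(\nu,\cN_I)\le\norm{U'}_{L^r(\nu)}$ for $r\ge2$.
\end{lemma}

\begin{proof}
Let $S$ be the increasing $C^1$ diffeomorphism of $I$ that maps $\nu$ to $\cN_I$. Put $h(y)=S(y)-y$ and $\psi=|h|^{r-2}h$. The function $\psi$ is $C^1$ and vanishes at the endpoints of $I$. Integrating by parts, with $\psi$ under $\nu$ and with $\psi\circ S^{-1}$ under $\cN_I$, we get
\[
\int(y-U')\psi\dd\nu=\int\psi'\dd\nu,\qquad\int S\psi\dd\nu=\int\frac{\psi'}{S'}\dd\nu.
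\]
Subtracting the first identity from the second,
\[
\int(h+U')\psi\dd\nu=-(r-1)\int|h|^{r-2}\frac{(S'-1)^2}{S'}\dd\nu\le0.
\]
Hence $\int|h|^r\dd\nu\le\int|U'||h|^{r-1}\dd\nu$, and H\"older's inequality completes the proof.
\end{proof}

The following coupling moves only the last coordinate. This is what produces the weights $\sqrt{\lambda_k}$ in \eqref{main bound}.

\begin{proposition}\label{upper}
Let $r\ge1$ and $X'=(X_1,\dots,X_{k-1})$. On an extension of the probability space there is a standard normal variable $\zeta$, independent of $X'$, such that $\norm{X_k-\zeta}_r\le C\Phi_r(X,c)$.
\end{proposition}

\begin{proof}
For $1\le r<2$ we have $\Phi_2(X,c)\le C\Phi_r(X,c/2)$, so we may assume that $r\ge2$. Let $Z$ be independent of $X$. If $r>R$, then $\norm{X_k-Z}_r\le C\mu_r$ by \eqref{latala} and \eqref{mu}. If $r\le R<R_0$, then $\norm{X_k-Z}_r\le C$, while the exponential term in \eqref{Phi} is bounded below. In both cases we take $\zeta=Z$.

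Suppose now that $2\le r\le R$ and $R\ge R_0$, with $R_0$ large. Let $w(y')$ be the $W_r$ distance between $\cN$ and the law of $X_k$ given $X'=y'$. The conditional quantile coupling gives a standard normal $\zeta$, independent of $X'$, with $\norm{X_k-\zeta}_r=\norm{w(X')}_r$.

Put $I=[-a\sqrt{R/k},a\sqrt{R/k}]$, with $a$ from Proposition \ref{score}. For $y'\in I^{k-1}$, let $\nu_{y'}$ be the law on $I$ with density proportional to $\rho(y',\cdot)$. Split the conditional law of $X_k$ according to whether $X\in I^k$ or not. Couple the first part optimally with $\cN$, and the second part independently. This gives
\[
\norm{w(X')}_r\le\big\Vert W_r(\nu_{X'},\cN)\one_{\{X\in I^k\}}\big\Vert_r+\big\Vert(X_k-Z)\one_{\{X\notin I^k\}}\big\Vert_r.
\]
By the triangle inequality and Lemma \ref{transport}, the right-hand side is at most
\begin{equation}\label{three}
\big\Vert(\partial_k\log\rho(X)+X_k)\one_{\{X\in I^k\}}\big\Vert_r+W_r(\cN_I,\cN)+\big\Vert(X_k-Z)\one_{\{X\notin I^k\}}\big\Vert_r.
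\end{equation}
Since $\norm X_{3r}\le C\sqrt r$, Proposition \ref{score} bounds the first term by $C(r\alpha+r^{3/2}\beta)$. Resampling $Z$ from $\cN_I$ when $Z\notin I$ bounds the second term by $2\Vert Z\one_{\{Z\notin I\}}\Vert_r$. Markov's inequality, with an exponent equal to a small multiple of $R$, gives $\PP(X\notin I^k)+\PP(Z\notin I)\le Ce^{-cR}$. By the Cauchy-Schwarz inequality, the last two terms of \eqref{three} are therefore at most $C\sqrt r\,e^{-cR/(2r)}$. As $r\le R$, the proof is complete.
\end{proof}

\begin{proposition}\label{lower}
For every $r\ge1$, we have $D:=\sup_{|u|=1}W_r(u\cdot X,Z)\ge c\,\Phi_r(X,C)$.
\end{proposition}

\begin{proof}
\emph{Step 1: the tails.} Let $s=\Lambda\max\{r,R\}$, where $\Lambda\ge1$ is to be chosen. By \eqref{latala} and \eqref{mu}, some $G=u\cdot X$ with $|u|=1$ satisfies $\norm G_s\ge c\mu_s\ge c\sqrt{\Lambda s}$. The Paley-Zygmund inequality for $|G|^s$, together with \eqref{latala}, and the Gaussian tail bound give
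\[
\PP\big(|G|\ge\tfrac12\norm G_s\big)\ge e^{-C_0s},\qquad\PP\big(|Z|\ge\tfrac14\norm G_s\big)\le2e^{-c\Lambda s},
\]
where $C_0$ and $c$ do not depend on $\Lambda$. Fix $\Lambda$ so large that the second bound is at most $\frac12e^{-C_0s}$. Under any coupling, $|G-Z|\ge\frac14\norm G_s$ with probability at least $\frac12e^{-C_0s}$. Hence $D\ge c\mu_se^{-C_0s/r}$.

For $r>R$ this proves the proposition. For $r\le R$ it gives
\begin{equation}\label{tail lower}
D\ge c\sqrt R\,e^{-CR/r},
\end{equation}
and it remains to prove that $r\alpha+r^{3/2}\beta\le CD$. Let $c_0>0$ be a small constant, to be fixed at the end. For $c_0R\le r\le R$, the claim follows from \eqref{tail lower}, since $r\alpha+r^{3/2}\beta\le C\sqrt R$ by \eqref{abR}. From now on $1\le r\le c_0R$. In particular $R\ge1/c_0$ is large. The constants below do not depend on $c_0$.

\emph{Step 2: the cumulant series.} Let $G=u\cdot X$ for an arbitrary unit vector $u$, and put $H_G(z)=K_G(z)-z^2/2$. Let $z_0=\mi$ if $r<2$, and $z_0=\sqrt r$ if $r\ge2$. We claim that
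\begin{equation}\label{HG}
|H_G(\pm z_0)|\le C\big(\sqrt r\,D+e^{-R/2}\big).
\end{equation}
If $r<2$, then $|\E e^{\pm\mi G}-e^{-1/2}|\le W_1(G,Z)\le D$. Lemma \ref{laplace} gives $|e^{H_G(\pm\mi)}-1|\le C(D+e^{-R/2})$ and $|H_G(\pm\mi)|\le1/2$, which proves \eqref{HG}.

If $r\ge2$, apply Lemma \ref{laplace} to $G$ and $Z$ with the same $A$. For $Y\in\{G,Z\}$, put $\ell_Y(t)=\log\E e^{t\widehat Y}$. For real $|t|\le2\sqrt r$ and small $c_0$, we have $0\le K_Y(t)\le t^2$, and so
\begin{equation}\label{ell}
\ell_Y(t)=K_Y(t)+O(e^{-R/2}).
\end{equation}
Let $t=\pm\sqrt r$ and $E_Y=\exp(t\widehat Y-\ell_Y(t))$. Then $\E E_Y=1$ and $\E E_Y^2\le Ce^{4r}$. By interpolation, $\norm{E_Y}_{r/(r-1)}\le(\E E_Y^2)^{1/r}\le C$. Take an optimal coupling of $G$ and $Z$, and note that $|\widehat G-\widehat Z|\le|G-Z|$. Jensen's inequality gives
\[
t\,\E\big[(\widehat G-\widehat Z)E_Z\big]\le\ell_G(t)-\ell_Z(t)\le t\,\E\big[(\widehat G-\widehat Z)E_G\big].
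\]
By H\"older's inequality, $|\ell_G(t)-\ell_Z(t)|\le C\sqrt r\,D$. Since $K_Z(t)=t^2/2$, \eqref{HG} follows from \eqref{ell}.

\emph{Step 3: separation by parity.} By Proposition \ref{cumulant},
\[
H_G(\pm z_0)=\pm\frac{\kappa_3(G)}6z_0^3+\frac{\kappa_4(G)}{24}z_0^4+O\big(\beta r^2\sqrt{r/R}\big).
\]
Take the sum and the difference of these two relations, use \eqref{HG}, divide by $\sqrt r$ and maximize over $u$. We obtain
\[
r\alpha+r^{3/2}\beta\le CD+C\sqrt{c_0}\,r^{3/2}\beta+Ce^{-R/2}.
\]
By \eqref{abR}, $e^{-R/2}\le C\beta/R\le Cc_0\beta$. For small $c_0$, the last two terms are absorbed by the left-hand side.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $(X_1,\dots,X_m)$ be standardized and let $\lambda_1\ge\dots\ge\lambda_m>0$. Put $X^{(k)}=(X_1,\dots,X_k)$. Let $Z_1,\dots,Z_m$ be independent standard normal variables, independent of everything else, and set
\[
Y_k=\big(\sqrt{\lambda_1}X_1,\dots,\sqrt{\lambda_k}X_k,\sqrt{\lambda_{k+1}}Z_{k+1},\dots,\sqrt{\lambda_m}Z_m\big),\qquad0\le k\le m.
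\]
We prove that, with constants depending only on $l$ and $m$,
\begin{equation}\label{general}
c\sum_{k=1}^m\sqrt{\lambda_k}\,\Phi_r(X^{(k)},C)\le W_r(Y_m,Y_0)\le C\sum_{k=1}^m\sqrt{\lambda_k}\,\Phi_r(X^{(k)},c).
\end{equation}
Since $W_r$ is invariant under rotations, the cases $m=1$ and $m=2$ give the theorem.

Suppose first that $\FK=\R^n$. Apply Proposition \ref{upper} to $X^{(k)}$. Replacing $X_k$ by $\zeta$ in $Y_k$ produces a vector with the law of $Y_{k-1}$. Hence $W_r(Y_k,Y_{k-1})\le C\sqrt{\lambda_k}\,\Phi_r(X^{(k)},c)$, and the upper bound follows by summation.

For a unit vector $u\in\R^k$, the map $y\mapsto\sqrt{\lambda_k}\sum_{j\le k}u_jy_j/\sqrt{\lambda_j}$ is $1$-Lipschitz. It sends $Y_m$ to $\sqrt{\lambda_k}\,u\cdot X^{(k)}$, and $Y_0$ to a copy of $\sqrt{\lambda_k}Z$. By Proposition \ref{lower}, $W_r(Y_m,Y_0)\ge c\sqrt{\lambda_k}\,\Phi_r(X^{(k)},C)$ for each $k$. Averaging over $k$ gives the lower bound.

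For general $\FK$, project the kernels onto the tensor power of the span of the first $n$ basis vectors, and orthonormalize the resulting integrals by the Gram-Schmidt procedure. As $n\to\infty$, the new kernels converge to the original ones in norm. So the vectors converge in $L^r$, and the parameters $\alpha,\beta,R,\mu_r$ of each $X^{(k)}$ converge. The expression \eqref{Phi} is continuous in these parameters except at $R=r$. There, by \eqref{mu} and \eqref{abR}, both of its branches lie between $e^{-t}\sqrt r$ and $C\sqrt r$. Hence \eqref{general} passes to the limit, after a change of the constants.
\end{proof}

\section{Application}\label{sec4}

Let $(\zeta_t)$ be a complex Brownian motion with $\E|\zeta_t|^2=t$, and let $\gamma\in\C$ have real part $\lambda>0$. Consider the complex Ornstein-Uhlenbeck process $\mathrm dU_t=-\gamma U_t\dd t+\mathrm d\zeta_t$ with $U_0=0$. The error of the least squares estimator of $\gamma$ studied in \cite{chw} has the numerator
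\[
F_T=\frac1{\sqrt T}\int_0^T\overline{U_t}\dd\zeta_t=I_{1,1}(\psi_T),\qquad\psi_T(t;s)=\frac1{\sqrt T}e^{-\overline\gamma(t-s)}\one_{\{0\le s\le t\le T\}}.
\]
One has $\E F_T^2=0$ and $2\lambda\E|F_T|^2=1-(1-e^{-2\lambda T})/(2\lambda T)$. Put $F_T'=F_T/\sqrt{2\lambda\E|F_T|^2}$, and let $N\sim\mathcal{CN}(0,1/(2\lambda))$. By \cite[Theorem 4.1]{CCL}, $W_1(F_T',N)$ has the order $T^{-1/2}$. Our result gives the joint dependence on $r$ and $T$, with no exceptional interval.

\begin{theorem}
There are constants $c_1,c_2>0$, depending only on $\lambda$, such that for all $T\ge1$ and $1\le r<\infty$,
\[
c_1\frac r{\sqrt T}\le W_r(F_T',N)\le c_2\frac r{\sqrt T}.
\]
\end{theorem}

\begin{proof}
In this proof the constants depend on $\lambda$. Let $X$ be the standardized vector associated with $F_T'$ in Corollary \ref{circular}. Let $A$ be the integral operator with kernel $\psi_T$. By Young's inequality, its operator norm is at most $1/(\lambda\sqrt T)$. For every real $\phi$,
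\[
\RE(e^{-\mi\phi}F_T)=\sum_ja_j(|\xi_j|^2-1),
\]
where the $\xi_j$ are independent standard complex Gaussian variables and the $a_j$ are the eigenvalues of $\frac12(e^{-\mi\phi}A+e^{\mi\phi}A^*)$. The real kernel of this variable has operator norm $\frac12\max_j|a_j|$. Since $\E|F_T|^2\asymp1$, we get $R\ge cT$. On the other hand, the product formula gives
\[
\E\big[F_T^2\overline{F_T}\big]=2\operatorname{tr}(A^2A^*)=\frac2{T^{3/2}}\int_0^T(T-v)\,v\,e^{-2\lambda v}\dd v\ge\frac c{\sqrt T}.
\]
By \eqref{complex moments} and \eqref{abR}, it follows that $\alpha\asymp T^{-1/2}$, $\beta\asymp T^{-1}$ and $R\asymp T$.

For $r\le R$, both $r^{3/2}\beta$ and $\sqrt R\,e^{-cR/r}$ are at most $Cr/\sqrt T$, while $r\alpha\asymp r/\sqrt T$. For $r>R$, \eqref{mu} with $l=2$ gives $\mu_r=r/\sqrt R$. Corollary \ref{circular} completes the proof.
\end{proof}

\section{Two-sided Berry-Ess\'een bound for complex Wiener-It\^o integral vector}\label{sec5}

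For a vector $F$ of complex integrals, \cite[Theorem 5.1]{CCL} gives an upper bound for $W_1$ when $\E[FF^\top]=0$ and $\E[F\overline F^\top]$ is positive definite. The theorem below needs neither condition and is two-sided. Unlike that result, it requires the components to have the same total order. Their bidegrees may differ.

\begin{theorem}
Let $F=(F_1,\dots,F_d)\ne0$, where $F_j=I_{p_j,q_j}(f_j)$ and $p_j+q_j=l\ge2$ for all $j$. Regard $F$ as a vector in $\R^{2d}$, and let $N$ be the centered Gaussian vector with the same covariance matrix. Let $\lambda_1\ge\dots\ge\lambda_m>0$ be the non-zero eigenvalues of this matrix, with orthonormal eigenvectors $v_1,\dots,v_m$. Put $X_j=v_j\cdot F/\sqrt{\lambda_j}$ and $X^{(k)}=(X_1,\dots,X_k)$. There are $c,C>0$, depending only on $l$ and $d$, such that for all $1\le r<\infty$,
\[
c\sum_{k=1}^m\sqrt{\lambda_k}\,\Phi_r(X^{(k)},C)\le W_r(F,N)\le C\sum_{k=1}^m\sqrt{\lambda_k}\,\Phi_r(X^{(k)},c).
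\]
In particular, with constants depending only on $l$, $d$ and $r$,
\begin{equation}\label{coordinates}
W_r(F,N)\asymp\sum_{1\le i\le j\le k\le m}\sqrt{\lambda_k}\;\big|\E[X_iX_jX_k]\big|+\sum_{k=1}^m\sqrt{\lambda_k}\;\big(\E X_k^4-3\big).
\end{equation}
\end{theorem}

\begin{proof}
All real coordinates of $F$ belong to the $l$-th real chaos, so $X^{(m)}$ is standardized. Both $F$ and $N$ take their values in the span of $v_1,\dots,v_m$. In this basis they have the laws of $Y_m$ and $Y_0$, and the first claim is \eqref{general}.

As in the proof of Corollary \ref{fixed r}, for fixed $r$ both bounds are comparable to $\sum_k\sqrt{\lambda_k}\,(\alpha(X^{(k)})+\beta(X^{(k)}))$. By polarization, $\alpha(X^{(k)})$ is comparable to the largest absolute value of a third joint moment of $X^{(k)}$. Next, $\norm{g\otimes_sg}^{1/2}$ is the Schatten $4$-norm of $g$ viewed as a matrix. The triangle inequality for this norm gives $\beta(X^{(k)})\asymp\max_{j\le k}\kappa_4(X_j)$. Since the $\lambda_k$ are non-increasing, \eqref{coordinates} follows.
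\end{proof}

\end{document}
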